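# A SHORT PROOF OF THE ITERATION BOUND OF A CORRECTOR-PREDICTOR INTERIOR-POINT ALGORITHM FOR THE $P_*(\kappa)$-WEIGHTED LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chi, Lesaja and Wang stated a polynomial iteration bound for a corrector-predictor algorithm for $P_*(\kappa)$-weighted linear complementarity problems, in dimension $n\ge2$ and from a strictly feasible point with $x^0s^0\ge w$. We give a short, self-contained proof under the same hypotheses, with the same directions and step lengths and with no loss in the constants. Each corrector is understood to aim at the central path; under a literal reading of the printed target update, we show that the bound is false. The proof maintains a single inequality for the residual divided by $x^0s^0$. It also covers zero weights, because $\min w$ can be replaced by $\min x^0s^0$ in the choice of the step length.

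**Keywords.** Interior-point algorithm; Weighted linear complementarity problem; Corrector-predictor method; Polynomial complexity.

**2020 Mathematics Subject Classification.** 90C33, 90C51.

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $w\in\mathbb R^n_+$, the *weighted linear complementarity problem* (WLCP) asks for vectors $x,s\in\mathbb R^n$ such that

$$-Mx+s=q,\qquad xs=w,\qquad (x,s)\ge0. \tag{1.1}$$

The case $w=0$ is the linear complementarity problem (LCP).

Potra [13] introduced the WLCP as a model for equilibrium problems and gave interior-point methods (IPMs) for the monotone case. In [14] he treated sufficient matrices, with zero weights allowed, by a corrector-predictor method. Full-Newton step methods were later studied by Asadi et al. [1] for monotone matrices and by Chi, Wang and Lesaja [4] for $P_*(\kappa)$-matrices.

The algebraic equivalent transformation (AET) technique for constructing search directions is due to Darvay [7]. The variant relevant here, based on $\varphi(t)=t^2$, was proposed by Darvay and Takács [9] and applied to $P_*(\kappa)$-LCPs by Darvay, Illés and Rigó [8]. Chi, Lesaja and Wang [3] carried it over to the $P_*(\kappa)$-WLCP. Related AET-based methods for this problem appear in [2, 5, 6].

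The main result of [3] is its Theorem 5.1. It assumes $n\ge2$ and a strictly feasible starting point with $x^0s^0\ge w>0$, and it uses the parameter $\kappa'$ defined by $1+4\kappa'=(1+4\kappa)\max(x^0s^0)/\min w$. It asserts that the algorithm reaches $\|xs-w\|\le\varepsilon$ within

$$O\left(\sqrt{n(1+4\kappa')(2+4\kappa')}\,\log\frac{\frac{9+8\kappa'}{10(1+4\kappa')(2+4\kappa')}\max(x^0s^0)+\|x^0s^0-w\|}{\varepsilon}\right) \tag{1.2}$$

iterations. The argument in [3], the only one we know for this theorem, passes through eleven lemmas and a corollary.

We derive (1.2) from three short lemmas, and no outside result is used. One line of the algorithm in [3] needs interpretation. We take the target of each corrector to be the point $w(t)=(1-t)w+tx^0s^0$ for the current $t$, as the proof of [3, Lemma 5.1] does. Remark 3.1 shows that the theorem fails if the printed update of the target is executed literally.

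The simplification comes from the proximity measure. We show that every iterate satisfies

$$\left\|\frac{xs-w(t)}{x^0s^0}\right\|\le\beta t$$

for an explicit constant $\beta$. Since $tx^0s^0\le w(t)\le x^0s^0$, this one inequality controls the Newton error, the positivity of the iterates and the stopping criterion. The corrector reduces the bound to $\frac27\beta t$, and the predictor adds less than $\frac23\beta t$. No scaled Newton systems, estimates of $\min v$ for the variance vector $v$, or continuity arguments are needed.

Two ingredients are borrowed. A neighborhood of the form $\|xs-w(t)\|\le\alpha t$, used together with the lower bound $w(t)\ge tx^0s^0$, goes back to Potra [13, 14]. His analysis is the closest in spirit to ours, and our neighborhood is a coordinatewise rescaling of his. The inequality in Lemma 4.1 is a weighted form of the standard estimate for $P_*(\kappa)$-matrices of Kojima et al. [11]; see also [10]. Our contribution is to show that, with this rescaling, these tools suffice for the algorithm of [3] at its stated step length. We also mention Ma, Végh and Vladu [12], who give a short analysis of a different Newton method for the LCP and then use varying weighted norms to improve the dependence on $\kappa$. Our norm is fixed, and our bound remains linear in $1+\kappa$.

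Section 2 fixes the setting and Section 3 states the algorithm. Section 4 analyzes one iteration, Section 5 proves the bound, and Section 6 concludes.

**Conventions.** Products, quotients, square roots, absolute values and inequalities of vectors are taken coordinatewise. We write $e$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. The largest and smallest entries of $z$ are $\max z$ and $\min z$.

## 2. The Problem

### 2.1. $P_*(\kappa)$-WLCP

Let $\kappa\ge0$. The matrix $M$ is a *$P_*(\kappa)$-matrix* if, for every $y\in\mathbb R^n$,

$$\sum_{i:\,y_i(My)_i<0}|y_i(My)_i|\le(1+4\kappa)\sum_{i:\,y_i(My)_i>0}y_i(My)_i. \tag{2.1}$$

The set of strictly feasible points of (1.1) is

$$\mathscr F^0:=\{(x,s):\ -Mx+s=q,\ x>0,\ s>0\}.$$

**Assumption.** Throughout, $n\ge2$, $M$ is a $P_*(\kappa)$-matrix, and a point $(x^0,s^0)\in\mathscr F^0$ is given with

$$u:=x^0s^0\ge w\ge0.$$

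### 2.2. The central path

The central path consists of the strictly feasible points with $xs=w(t)$, where

$$w(t):=(1-t)w+tu,\qquad t\in(0,1]. \tag{2.2}$$

We never need the existence of these points. We use only the target vectors $w(t)$ and the bounds

$$tu\le w(t)\le u, \tag{2.3}$$

which follow from $0\le w\le u$.

## 3. The Corrector-Predictor IPM

### 3.1. The search directions

Both steps at a point $(x,s)\in\mathscr F^0$ solve a system of the form

$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=a. \tag{3.1}$$

Any solution of (3.1) satisfies

$$(x+\Delta x)(s+\Delta s)=xs+a+\Delta x\Delta s. \tag{3.2}$$

**Corrector step.** Put $v=\sqrt{xs/w(t)}$. In [3, (3.4) and (3.8)], the corrector direction is defined for $v>e/\sqrt2$ by $\Delta s=M\Delta x$ and

$$\frac{v\Delta x}{x}+\frac{v\Delta s}{s}=\frac{v-v^3}{2v^2-e}.$$

Multiplying by $xs/v$ shows that this is (3.1) with

$$a=-xs\,\frac{xs-w(t)}{2xs-w(t)}. \tag{3.3}$$

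The full step gives $(x^c,s^c)=(x+\Delta x,s+\Delta s)$.

**Predictor step.** In the same way, the predictor direction of [3, (3.10) and (3.11)] solves (3.1) at $(x^c,s^c)$ with right-hand side $-x^cs^c/2$. It is used with step length $\theta t$. By linearity, the new point is $(x^p,s^p)=(x^c+\Delta x,s^c+\Delta s)$, where $(\Delta x,\Delta s)$ solves (3.1) at $(x^c,s^c)$ with

$$a=-\frac{\theta t}{2}\,x^cs^c. \tag{3.4}$$

### 3.2. The algorithm

Fix any $\kappa'$ with

$$1+4\kappa'\ge(1+4\kappa)\frac{\max u}{\min u}. \tag{3.5}$$

Since $\min w\le\min u$, the value of $\kappa'$ used in [3] is admissible. Set

$$L:=\sqrt{(1+4\kappa')(2+4\kappa')},\qquad \theta:=\frac1{4L\sqrt n},\qquad \beta:=\frac1{5L}. \tag{3.6}$$

This is the formula for $\theta$ in [3], while $\beta$ occurs only in the analysis. As $L\ge\sqrt2$ and $n\ge2$, we have

$$\theta\le\frac18,\qquad \beta<\frac17. \tag{3.7}$$

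> **Algorithm 1** (Chi, Lesaja and Wang [3], with target (2.2))
>
> **Input:** an accuracy $\varepsilon>0$, the point $(x^0,s^0)$, and $\theta$ from (3.6).
>
> Set $(x,s):=(x^0,s^0)$ and $t:=1$.
>
> **While** $\|xs-w\|>\varepsilon$:
>
> 1. (Corrector) Compute $(x^c,s^c)$ from (3.1) and (3.3), with $w(t)$ given by (2.2).
> 2. (Predictor) Compute $(x^p,s^p)$ from (3.1) and (3.4).
> 3. (Update) Put $t_p:=(1-\theta/2)t$, and set $(x,s,t):=(x^p,s^p,t_p)$.

The input in [3] also contains a threshold $\tau$. It is used only to test the proximity of the starting point, and that test always succeeds because $x^0s^0=w(1)$.

**Remark 3.1.** The update printed in [3] also overwrites the target by $w^p(t):=(1-\theta t/2)w(t)$, which in general differs from $w(t_p)$. If this assignment is executed literally, the target stays a multiple of $x^0s^0$ forever, and no iteration bound can hold.

For example, take $n=2$, $M=0$, $q=x^0=s^0=e$ and $w=(1,\frac12)^T$. All hypotheses of [3, Theorem 5.1] are satisfied. Here $s=e$ throughout, and by induction every $x$ produced is a multiple of $e$. Hence $\|xs-w\|\ge\sqrt2/4$, and the stopping test is never met when $\varepsilon<\sqrt2/4$.

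We therefore read the target as (2.2) evaluated at the updated $t$. This is how [3] defines $w(t)$, and its Lemma 5.1 relies on the resulting identity $w(t)-w=t(x^0s^0-w)$.

## 4. Analysis of the Algorithm

All residuals are measured in the fixed norm

$$\|z\|_u:=\|z/u\|.$$

Note that $|z|\le\|z\|_u\,u$. Together with (2.3) and (3.7), this gives

$$\|z-w(t)\|_u\le\beta t\quad\Longrightarrow\quad |z-w(t)|\le\tfrac17w(t),\ \text{ and hence }\ 0<z\le\tfrac87u. \tag{4.1}$$

The first lemma serves both steps.

**Lemma 4.1.** *Let $(x,s)\in\mathscr F^0$ and $a\in\mathbb R^n$. Then (3.1) has a unique solution, and*

$$\|\Delta x\Delta s\|_u\le\frac L4\sum_{i=1}^n\frac{a_i^2}{u_ix_is_i}. \tag{4.2}$$

*If also $a\ge-2xs$ and $(x+\Delta x)(s+\Delta s)>0$, then $(x+\Delta x,s+\Delta s)\in\mathscr F^0$.*

*Proof.* Take any solution of (3.1). Let $P$ be the sum of the positive entries of $\Delta x\Delta s/u$, and let $-N$ be the sum of its negative entries. Applying (2.1) to $y=\Delta x$ gives $N\min u\le(1+4\kappa)P\max u$. Thus $N\le(1+4\kappa')P$ by (3.5), and

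$$\|\Delta x\Delta s\|_u^2\le P^2+N^2\le\bigl(1+(1+4\kappa')^2\bigr)P^2\le L^2P^2.$$

Since $4x_is_i\Delta x_i\Delta s_i\le(s_i\Delta x_i+x_i\Delta s_i)^2=a_i^2$, we have $P\le\frac14\sum_ia_i^2/(u_ix_is_i)$. This proves (4.2).

For $a=0$, (4.2) gives $\Delta x\Delta s=0$. Together with $s\Delta x+x\Delta s=0$, this forces $\Delta x=\Delta s=0$. Hence the square system (3.1) is nonsingular.

Under the additional hypotheses, $x_i+\Delta x_i$ and $s_i+\Delta s_i$ are nonzero and have the same sign. They cannot both be negative, because

$$s_i(x_i+\Delta x_i)+x_i(s_i+\Delta s_i)=2x_is_i+a_i\ge0.$$

The linear constraint is preserved since $\Delta s=M\Delta x$. $\square$

Next we show that the corrector contracts the neighborhood.

**Lemma 4.2.** *Let $t\in(0,1]$, $(x,s)\in\mathscr F^0$ and $\|xs-w(t)\|_u\le\beta t$. Then $v>e/\sqrt2$, the point $(x^c,s^c)$ belongs to $\mathscr F^0$, and*

$$\|x^cs^c-w(t)\|_u\le\tfrac27\beta t.$$

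*Proof.* Put $r:=xs-w(t)$. By (4.1), $|r|\le\frac17w(t)$, so

$$2xs-w(t)=w(t)+2r\ge\tfrac57w(t)\ge\tfrac57tu>0.$$

Thus $v>e/\sqrt2$, and the vector $h:=r/(2xs-w(t))$ satisfies

$$|h|\le\tfrac15e,\qquad rh\ge0,\qquad \sum_{i=1}^n\frac{r_ih_i}{u_i}\le\frac7{5t}\|r\|_u^2\le\frac75\beta^2t. \tag{4.3}$$

Since $r=(xs+r)h$, the right-hand side (3.3) equals $a=-xsh=rh-r$. Using (3.2) and (4.3), we obtain

$$x^cs^c-w(t)=rh+\Delta x\Delta s,\qquad \frac{a^2}{xs}=-ah=rh(e-h)\le\frac65\,rh.$$

The Euclidean norm of the nonnegative vector $rh/u$ is at most the sum of its entries. Therefore (4.2), (4.3), $L\beta=\frac15$ and $\beta<\frac17$ give

$$\|x^cs^c-w(t)\|_u\le\Bigl(1+\frac L4\cdot\frac65\Bigr)\frac75\beta^2t=\Bigl(\frac75\beta+\frac{21}{250}\Bigr)\beta t\le\frac{71}{250}\beta t\le\frac27\beta t.$$

By (4.1), $x^cs^c>0$. Also $a=-xsh\ge-2xs$, so $(x^c,s^c)\in\mathscr F^0$ by Lemma 4.1. $\square$

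The predictor then lands in the neighborhood of the next target.

**Lemma 4.3.** *Let $t\in(0,1]$, $(x^c,s^c)\in\mathscr F^0$ and $\|x^cs^c-w(t)\|_u\le\frac27\beta t$. Then $(x^p,s^p)\in\mathscr F^0$ and*

$$\|x^ps^p-w(t_p)\|_u\le\beta t_p.$$

*Proof.* By (2.2), $w(t)-w(t_p)=\frac{\theta t}2(u-w)$. Hence (3.2) and (3.4) give

$$x^ps^p-w(t_p)=\Bigl(1-\frac{\theta t}2\Bigr)\bigl(x^cs^c-w(t)\bigr)+\frac{\theta t}2\bigl(u-w-w(t)\bigr)+\Delta x\Delta s. \tag{4.4}$$

We bound the three terms in the norm $\|\cdot\|_u$. The first is at most $\frac27\beta t$ by hypothesis.

Both $u-w$ and $w(t)$ lie between $0$ and $u$, so $|u-w-w(t)|\le u$. The second term is therefore at most $\frac12\theta t\sqrt n=\frac58\beta t$.

For the third, (4.1) gives $x^cs^c\le\frac87u$, and then (4.2) yields

$$\|\Delta x\Delta s\|_u\le\frac L4\cdot\frac{\theta^2t^2}4\cdot\frac{8n}7=\frac{t^2}{224L}\le\frac5{224}\beta t.$$

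Adding the three bounds and using $\theta\le\frac18$, we find

$$\|x^ps^p-w(t_p)\|_u\le\frac{64+140+5}{224}\,\beta t<\frac{15}{16}\beta t\le\Bigl(1-\frac\theta2\Bigr)\beta t=\beta t_p.$$

By (4.1) at $t_p$, we have $x^ps^p>0$. Since $a\ge-2x^cs^c$ in (3.4), Lemma 4.1 gives $(x^p,s^p)\in\mathscr F^0$. $\square$

**Remark 4.1.** The middle term of (4.4) is exactly $w^p(t)-w(t_p)$. Lemma 4.10 of [3] measures proximity to $w^p(t)$, so it does not account for this term. We neither use nor assert the estimate $\delta(x,s;t)\le\tau t$ of [3, Corollary 4.1]; Lemmas 4.2 and 4.3 take its place.

## 5. Polynomial Iteration Bound

**Theorem 5.1.** *Let $n\ge2$, let $M$ be a $P_*(\kappa)$-matrix, and let $(x^0,s^0)\in\mathscr F^0$ satisfy $x^0s^0\ge w\ge0$. Let $\kappa'$ satisfy (3.5), and let $\theta$ be given by (3.6). Then Algorithm 1 is well defined, all its iterates are strictly feasible, and it stops with $\|xs-w\|\le\varepsilon$ after at most*

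$$\left\lceil8\sqrt{n(1+4\kappa')(2+4\kappa')}\;\log^+\frac B\varepsilon\right\rceil \tag{5.1}$$

*iterations, where $\log^+:=\max\{0,\log\}$ and*

$$B:=\frac{9+8\kappa'}{10(1+4\kappa')(2+4\kappa')}\max(x^0s^0)+\|x^0s^0-w\|.$$

*Proof.* After $k$ iterations the parameter is $t_k=(1-\theta/2)^k$. Since $x^0s^0=w(1)$, Lemmas 4.2 and 4.3 show by induction that every step is defined and strictly feasible, and that the $k$th iterate satisfies

$$\|x^ks^k-w(t_k)\|_u\le\beta t_k.$$

Moreover,

$$\beta\le\frac1{5(1+4\kappa')}\le\frac{9+8\kappa'}{10(1+4\kappa')(2+4\kappa')}.$$

Consequently,

$$\|x^ks^k-w\|\le\|x^ks^k-w(t_k)\|+\|w(t_k)-w\|\le\bigl(\beta\max u+\|u-w\|\bigr)t_k\le B\exp(-k\theta/2).$$

The right-hand side is at most $\varepsilon$ once $k\ge(2/\theta)\log(B/\varepsilon)$, and $2/\theta=8L\sqrt n$. $\square$

For $w>0$ and $1+4\kappa'=(1+4\kappa)\max(x^0s^0)/\min w$, this is (1.2). It also gives the explicit count at the end of the proof of [3, Theorem 5.1], without the additional iteration allowed there.

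Taking equality in (3.5) instead gives a value of $\theta$ that is at least as large and does not depend on $w$. For example, if $x^0s^0=\mu e\ge w$, one may take $\kappa'=\kappa$. Then $B\le2\mu\sqrt n$, and (5.1) is at most

$$\left\lceil8\sqrt{n(1+4\kappa)(2+4\kappa)}\,\log^+\frac{2\mu\sqrt n}{\varepsilon}\right\rceil,$$

even when some weights vanish.

## 6. Conclusions

With the corrector aimed at the central path, the iteration bound of [3] follows from one estimate for the Newton system and one estimate for each of the two steps. Dividing the residual by $x^0s^0$ shortens the proof and removes the dependence on $\min w$. The hypotheses $n\ge2$ and $x^0s^0\ge w$ of [3] are retained. The first is used only for $\theta\le\frac18$. The second, together with $w\ge0$, is used only to place $w(t)$ and $u-w$ between $0$ and $u$.
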